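# How often is the best polynomial approximation of an analytic vector-valued function strongly unique?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate a fixed function $f:[-1,1]\to\mathbb R^d$, $d\ge2$, not a polynomial, by polynomials of degree less than $m$ in the norm $\max_t\|f(t)-u(t)\|_2$. We ask for which $m$ the best approximation is strongly unique. If $f$ is analytic, these $m$ form a set of lower density less than $1$. If $f$ is entire, the lower density is at most $1/d$. Both bounds are best possible. Analyticity is the threshold: density $1$ is compatible with every prescribed error bound $e^{-o(m)}$. If the $m$-th root of the error has a limit in $(0,1)$, only finitely many best approximations are strongly unique. The case $d=2$ is complex Chebyshev approximation on an interval.

**Keywords and phrases:** vector-valued approximation, strong uniqueness, extremal points, analytic functions

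**Mathematics Subject Classification:** 41A50, 41A52, 41A10, 30E10

## 1 Introduction

Let $I=[-1,1]$ and $d\ge2$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$ and on $\mathbb C^d$. We give $C(I,\mathbb R^d)$ the norm $|||f|||=\max_{t\in I}\|f(t)\|$. Let $V_m$ be the $dm$-dimensional space of $\mathbb R^d$-valued polynomials of degree less than $m$. For a function $f\in C(I,\mathbb R^d)$ which is not a polynomial we consider the sequence of problems

$\mathcal A_m$: Find $u_m\in V_m$ with $\ |||f-u_m|||=\rho_m:=\min_{u\in V_m}|||f-u|||$.

The solution is unique (cf. [10]). We write $E_m=f-u_m$ and denote by $k_m$ the number of *extremal points* of $E_m$, i.e. of points $t\in I$ with $\|E_m(t)\|=\rho_m$. The solution is *strongly unique* if for some $\kappa>0$
$$|||f-u|||\ge\rho_m+\kappa\,|||u-u_m|||\qquad\text{for all }u\in V_m .$$
Our subject is the set
$$S(f)=\{m\in\mathbb N\mid u_m\text{ is strongly unique}\}.$$

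For real-valued functions $S(f)=\mathbb N$, by the theorem of Newman and Shapiro [9]. For $d\ge2$ strong uniqueness can fail. For a fixed Haar space it is nevertheless generic with respect to $|||\cdot|||$. The complex case was treated by Blatt [1] and Spagl [14], and the vector-valued version is stated by Still [15, Theorem 1]. By Baire's theorem, a generic continuous function then has $S(f)=\mathbb N$.

Still points out that this genericity is lost in the $C^2$-norm, and warns against reading it as a description of what happens in practice. His test functions are all analytic, and they behave in two different ways. For $1/(z-\alpha)$ on the unit circle, the best approximations of all degrees are strongly unique. On an interval he meets ill-conditioned problems and too few extremal points [15, Section 3]. This suggests the following question.

*Can an analytic function on an interval have strongly unique best approximations of all degrees? If not, how large can $S(f)$ be?*

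Earlier work on a fixed function and growing degree mostly concerns the location of the extremal points. We refer to Kadec [4] and Lorentz [8] for the real case and to [2], [6], [13] for the complex case. Closest in spirit is the theorem of Gehlen [3]: for a real-valued function which is not a polynomial, the optimal constants $\kappa$, although positive, are not bounded away from zero (see also the survey [5]). We know of no earlier bound on the size of $S(f)$, even for $d=2$.

For $1<R<\infty$ let $\mathcal E_R$ be the open ellipse with foci $\pm1$ and sum of semi-axes $R$, and let $\mathcal E_\infty=\mathbb C$. Let $\mathcal H_R$ be the set of non-polynomial $f\in C(I,\mathbb R^d)$ which extend analytically to $\mathcal E_R$. Put
$$\underline{\rm dens}\,S=\liminf_{M\to\infty}\frac{\#(S\cap[1,M])}{M},\qquad \Theta_d(R)=\sup_{f\in\mathcal H_R}\underline{\rm dens}\,S(f).$$
We shall prove that for every $d\ge2$
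$$\frac1d\le\Theta_d(R)<1,\qquad \lim_{R\to1}\Theta_d(R)=1,\qquad \lim_{R\to\infty}\Theta_d(R)=\Theta_d(\infty)=\frac1d. \tag{1}$$
In particular, the answer to the first question is no. On the other hand, there are $C^\infty$-functions, with errors decaying as nearly geometrically as we please, for which $S(f)$ has density $1$.

Section 2 contains the upper bounds in (1). In Section 3 we construct the examples which give the lower bounds. Section 4 shows that for typical analytic functions $S(f)$ is finite.

## 2 Extremal points for analytic functions

We begin with some standard facts (cf. [5]).

**Lemma 1** *Let $U\subset C(I,\mathbb R^d)$ be a linear space of dimension $n\geq 1$, let $u^*\in U$ and $E=f-u^*\ne0$, and let $A$ be the set of extremal points of $E$.*

a) *$u^*$ is a strongly unique best approximation from $U$ if and only if $u=0$ is the only element of $U$ with $E(t)^Tu(t)\le0$ for all $t\in A$. In this case $\#A\ge n+1$.*

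b) *For $U=V_m$ and $u^*=u_m$ we always have $\#A\ge m+1$.*

**Proof:** The convex function $u\mapsto|||E+u|||$ has at $0$ the directional derivative $\max_{t\in A}E(t)^Tu(t)/|||E|||$. Strong uniqueness means that this derivative is positive on the compact unit sphere of $U$. If $\#A\le n$, some $u\neq0$ satisfies $E(t)^Tu(t)=0$ at all but one of the points of $A$, and then $u$ or $-u$ violates the condition.

If $\#A\le m$ in b), a polynomial in $V_m$ interpolating $-E$ on $A$ is a direction of descent. $\square$

Thus $k_m\ge m+1$ always, whereas $m\in S(f)$ requires $k_m\ge dm+1$. For analytic functions, $k_m$ comes within a constant of the first bound infinitely often.

**Theorem 1** *Let $1<R\le\infty$. There are constants $c\in(0,1)$ and $C>0$ depending only on $R$, and an absolute constant $C_0$, such that the following holds for every $f\in\mathcal H_R$.*

a) *There are infinitely many $N$ such that*
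$$k_m\le m+C(N-m+1)\le 2m\qquad\text{whenever }(1-c)N\le m\le N .$$
*None of these $m$ belongs to $S(f)$, so $\underline{\rm dens}\,S(f)\le1-c$.*

b) *$\underline{\rm dens}\,S(f)\le \dfrac1d+\dfrac{C_0}{\log R}$. In particular, $\underline{\rm dens}\,S(f)\le1/d$ if $f$ is entire.*

The extremal points are zeros of the analytic function $E_m^TE_m-\rho_m^2$, and we count them by Jensen's formula. The difficulty is cancellation, since for a circular error curve this function vanishes identically. On an interval we can exclude this by passing to real points outside $I$, where $E_m^TE_m=\|E_m\|^2$ is large.

For $E\not\equiv0$, analytic in $\mathcal E_R$ and real on $I$, define
$$\varphi(s)=\log\max_{\theta\in\mathbb R}\|E(\cos(\theta+is))\|,\qquad0\le s<\log R .$$
The point $\cos(\theta+is)$ runs through the boundary of $\mathcal E_{e^s}$. So $\varphi$ is non-decreasing, and $\varphi(0)=\log|||E|||$.

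**Lemma 2** *For every $h>0$ there is a constant $B=B(h)\ge1$ with the following property. Let $0<a<a+h<\log R$, $\alpha,b\in\mathbb R$ and $D\ge1$, and suppose that*
$$|\varphi(s)-b-\alpha s|\le D\quad(a\le s\le a+h),\qquad \varphi(a)-\varphi(0)\ge BD. \tag{2}$$
*Then $E$ has at most $\alpha+BD$ extremal points in $I$.*

**Proof:** Consider the cylinder and the segment
$$Z=\{\zeta=\theta+is\mid\theta\in\mathbb R/2\pi\mathbb Z,\ a<s<a+h\},\qquad \Gamma=\{is\mid a+\tfrac h3\le s\le a+\tfrac{2h}3\}.$$
By positivity, compactness and translation invariance, there is $\mu=\mu(h)\in(0,1]$ such that:

(i) the harmonic measure of $\Gamma$ in $Z\setminus\Gamma$, extended by $1$ on $\Gamma$, is at least $\mu$ on the circle $s=a+h/2$;

(ii) the harmonic measure of $Z$ at any point of $\Gamma$ dominates $\mu\,d\theta/2\pi$ on the circle $s=a$.

The function $v(\zeta)=\log\|E(\cos\zeta)\|-b-\alpha s-D$ is subharmonic and non-positive on $\overline Z$. It is at least $-2D$ at some point of the circle $s=a+h/2$. By (i) and the two-constants theorem (cf. [12]), there is $\zeta_0=is_0\in\Gamma$ with $v(\zeta_0)\ge-2D/\mu$. The point $t_0=\cos\zeta_0=\cosh s_0$ is real. If $B\ge1+2/\mu$, then (2) gives
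$$\log\|E(t_0)\|\ge\varphi(s_0)-2D/\mu\ge\varphi(0)+1 .$$

Put $F=E^TE-|||E|||^2$. Since $E(t_0)$ is a real vector, $F(t_0)\ge\frac12\|E(t_0)\|^2$. In particular $F\not\equiv0$. Moreover $|F(\cos\zeta)|\le2e^{2\varphi(s)}$. Hence the subharmonic function
$$w(\zeta)=\log|F(\cos\zeta)|-2(b+\alpha s+D)-\log2$$
is non-positive on $\overline Z$, and $w(\zeta_0)\ge-4D/\mu-2\log2\ge-6D/\mu$. By (ii), its mean over the circle $s=a$ is at least $-6D/\mu^2$. Its mean over the circle $s=a+h$ is at most $0$. For the mean $\Lambda(s)$ of $\log|F(\cos(\theta+is))|$ with respect to $\theta$, it follows that
$$\Lambda(a+h)-\Lambda(a)\le2\alpha h+6D/\mu^2 .$$

By Jensen's formula, the left side equals $\int_a^{a+h}n(s)\,ds$, where $n(s)$ counts the zeros of $F$ in $\mathcal E_{e^s}$ with multiplicity. Every extremal point is a zero of $F$, and those in $(-1,1)$ are multiple zeros. If there are $k$ extremal points, then $n(s)\ge2k-2$, and so $k\le\alpha+1+3D/(\mu^2h)$. $\square$

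Let $\varphi_m$ be the function $\varphi$ belonging to $E=E_m$. Bernstein's classical estimates (cf. [7]) relate it to the errors $\rho_j$.

**Lemma 3** *For $f\in\mathcal H_R$ and $0<s<\log R$ we have $\rho_je^{js}\to0$ and*
$$\frac{1-e^{-s}}2\,\max_{j\ge m}\rho_je^{js}\le e^{\varphi_m(s)}\le2\sum_{j\ge m}\rho_je^{js}. \tag{3}$$

**Proof:** The Chebyshev coefficients $a_l$ of $E_m$ satisfy $\|a_l\|\le2e^{\varphi_m(s)-ls}$, and $\rho_j\le\sum_{l\ge j}\|a_l\|$ for $j\ge m$. This gives the left inequality. Applied with a larger $s$, it also gives $\rho_je^{js}\to0$.

Next, $E_m=\sum_{j\ge m}(u_{j+1}-u_j)$. The $j$-th term has degree at most $j$ and norm at most $2\rho_j$ on $I$. Hence it is bounded by $2\rho_je^{js}$ on $\mathcal E_{e^s}$. $\square$

**Proof of Theorem 1:** Fix $0<3h\le\sigma<\log R$. The positive sequence $\rho_je^{j\sigma}$ tends to zero, so there are infinitely many $N$ with
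$$\rho_je^{j\sigma}\le\rho_Ne^{N\sigma}\qquad\text{for all }j\ge N. \tag{4}$$
For such an $N$ and for $m\le N$ put
$$\psi(s)=\max_{m\le j\le N}(\log\rho_j+js),\qquad C_h=\log\frac2{1-e^{-h}}.$$
The function $\psi$ is convex, its slopes lie in $[m,N]$, and $\psi(0)=\log\rho_m=\varphi_m(0)$. For $h\le s\le\sigma-h$, (4) gives $\sum_{j\ge N}\rho_je^{js}\le\rho_Ne^{Ns}/(1-e^{-h})$. So for these $s$, (3) yields
$$|\varphi_m(s)-\psi(s)|\le C_h+\log(N-m+1),\qquad \varphi_m(s)-\varphi_m(0)\ge mh-C_h. \tag{5}$$

a) Take $h=a=\min\{1,\frac14\log R\}$ and $\sigma=3h$. On $[h,2h]$ we have $0\le\psi(s)-\log\rho_m-ms\le2(N-m)$. So the first condition in (2) holds with
$$b=\log\rho_m,\qquad\alpha=m,\qquad D=(C_h+3)(N-m+1).$$
If $c=c(R)$ is small, $N$ is large and $(1-c)N\le m\le N$, then $BD\le mh-C_h\le m$. By (5), the second condition in (2) holds as well. Lemma 2 gives $k_m\le m+BD\le2m$, and $m\notin S(f)$ by Lemma 1.

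b) Take $h=1$, $B=B(1)$ and $\sigma=L+2<\log R$, where $L\in\mathbb N$. On one of the intervals $[a,a+1]$, $a=1,\dots,L$, the slope of $\psi$ varies by at most $N/L$. Let $b+\alpha s$ be the right tangent of $\psi$ at this point $a$. Then $\alpha\le N$.

By (5), for large $N$ and all $m$ with $3BN/L\le m\le N$, both conditions in (2) hold with $D=2N/L$. For these $m$ we obtain
$$k_m\le N+2BN/L .$$
By Lemma 1, every $m\in S(f)$ with $m\le N$ therefore satisfies $m\le(1/d+3B/L)N$. Thus $\underline{\rm dens}\,S(f)\le1/d+3B/L$.

For $R=\infty$ we let $L\to\infty$. For $6\le\log R<\infty$ we take $L=\lceil\log R\rceil-3\ge\frac12\log R$ and obtain b) with $C_0=6B$. For $\log R<6$ this bound is trivial. $\square$

## 3 Examples with many strongly unique best approximations

The following theorem completes the proof of (1). It also shows that in Theorem 1 a) the geometric decay of $\rho_m$ cannot be replaced by any bound $e^{-o(m)}$.

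**Theorem 2** *Let $d\ge2$.*

a) *There is $f\in\mathcal H_\infty$ such that $S(f)$ has lower density $1/d$ and upper density $1$.*

b) *For every $\epsilon>0$ there are $R>1$ and $f\in\mathcal H_R$ with $\underline{\rm dens}\,S(f)\ge1-\epsilon$.*

c) *For every positive sequence $\omega_m\to0$ there is a non-polynomial $f\in C^\infty(I,\mathbb R^d)$ such that $\rho_m\le e^{-m\omega_m}$ for all large $m$ and $S(f)$ has density $1$.*

We construct $f$ as a series of polynomials with prescribed best approximations. This is a familiar device (cf. [8], [11]), and the creation of additional extremal points by a small perturbation goes back to [1]. Here the perturbations must be exponentially small, and in b) and c) they must work for nearly all degrees.

We substitute $t=\cos\theta$, so that polynomials become cosine polynomials of the same degree. Derivatives are taken with respect to $\theta$, and $\|g\|_{C^2(\Omega)}=\max_{0\le j\le2}\sup_\Omega\|g^{(j)}\|$. The unit coordinate vectors are $e_1,\dots,e_d$. We shall use the following fact.

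**(A)** A real polynomial of degree less than $m$ with weakly alternating signs at $m+1$ successive distinct points is zero.

Indeed, its $m$-th divided difference vanishes and is a sum of terms of one sign.

**Blocks.** For an integer $q\ge2$ put $\theta_l=l\pi/q$, and call $\Delta_l=[\theta_l-\frac\pi{2q},\theta_l+\frac\pi{2q}]$, $l=0,\dots,q$, the *cells*. With $w_0=w_q=\frac12$ and $w_j=1$ otherwise, the cosine polynomials
$$\lambda_l(\theta)=\frac{2w_l}q\sum_{j=0}^qw_j\cos j\theta_l\,\cos j\theta$$
form the Lagrange basis for the nodes $\theta_l$. Clearly $\|\lambda_l\|_{C^2}\le2q^2$.

A *block* is given by $q$ and the following data.

1. A function $H^0$ of one of two types, where $v$ is a unit vector:
$$\text{type I: }H^0=v\cos q\theta,\ \ \beta:=\tfrac12;\qquad\text{type II: }H^0=v\,(1-\beta\sin^2q\theta),\ \ 0<\beta\le\tfrac12 .$$
2. A number $\gamma$ with $0<\gamma\le\beta/(1200q^4)$.
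3. A set $K\subset\{1,\dots,q-1\}$, whose cells are called *marked*, and unit vectors $y_l$, $l\in K$, with $\|y_l-H^0(\theta_l)\|\le\gamma$.

For parameters $\xi_l\in\mathbb R^d$ with $\|\xi_l\|\le\gamma$, $l\in K$, we put
$$H=H^0+\sum_{l\in K}\big(y_l+\xi_l-H^0(\theta_l)\big)\lambda_l-\gamma\sum_{l\notin K}H^0(\theta_l)\lambda_l .$$
The degree of $H$ is at most $q$ for type I and at most $2q$ for type II. Moreover,
$$H(\theta_l)=y_l+\xi_l\ \ (l\in K),\qquad\|H(\theta_l)\|=1-\gamma\ \ (l\notin K),\qquad\|H-H^0\|_{C^2}\le6q^3\gamma\le\beta. \tag{6}$$

**Lemma 4** *Let $0\le l\le q$ and $\|g\|_{C^2(\Delta_l)}\le\gamma/2$. Then $\|H+g\|$ has a unique maximum point $\theta_l^*$ on $\Delta_l$. It is an interior point, it depends continuously on the parameters and on $g$, and*
$$\|(H+g)(\theta_l^*)-(H+g)(\theta_l)\|\le\gamma/2 .$$

**Proof:** Write $H+g=H^0+z$. Then $\|z\|_{C^2(\Delta_l)}\le\eta:=7q^3\gamma\le\beta/20$. For both types we have $\|H^0(\theta_l)\|=1$, $(H^0)'(\theta_l)=0$, $\|(H^0)'\|\le q$ and $\|(H^0)''\|\le2\beta q^2$. A direct computation gives
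$$(\|H^0\|^2)''\le-2\beta q^2\ \text{ if }|\theta-\theta_l|\le\tfrac\pi{8q},\qquad \|H^0\|\le1-\tfrac\beta8\ \text{ if }\tfrac\pi{8q}\le|\theta-\theta_l|\le\tfrac\pi{2q}.$$
Since $2\eta<\beta/8$, every maximum point of $P=\|H^0+z\|^2$ lies in the interior of the first range. On that range
$$P''\le-2\beta q^2+12q^2\eta\le-\beta q^2 .$$
So the maximum point is unique, and hence depends continuously on the data.

From $|P'(\theta_l)|\le3\eta$ we get $x:=|\theta_l^*-\theta_l|\le3\eta/(\beta q^2)$. The difference to be estimated is at most
$$\beta q^2x^2+\eta x\le\frac{12\eta^2}{\beta q^2}=\frac{588\,q^4\gamma^2}\beta\le\frac\gamma2 .\qquad\square$$

The next lemma adjusts infinitely many blocks at once.

**Lemma 5** *Let countably many blocks be given, and let $\Xi$ be the product of all their parameter balls, with the product topology. Suppose that to each block $H$ there belong*

- *an interval $\Omega\subset[0,\pi]$ containing its marked cells,*
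- *a $C^2$-function $\chi$ with $0\le\chi\le1$,*
- *a function $Y\in C^2(\Omega,\mathbb R^d)$ depending continuously on $\xi\in\Xi$,*

*such that for all $\xi\in\Xi$*
$$\|Y-\chi H\|_{C^2(\Omega)}\le\gamma/4,\qquad\|(1-\chi)H\|_{C^2(\Delta_l)}\le\gamma/4\quad(l\in K). \tag{7}$$
*Then there is $\xi\in\Xi$ such that, for every block, $\|Y\|\le1$ on $\Omega$, and $Y$ takes the value $y_l$ at an interior point of each marked cell $\Delta_l$.*

**Proof:** On each marked cell apply Lemma 4 with $g=Y-H$, and put
$$\xi_l'=\xi_l+y_l-Y(\theta_l^*)=-g(\theta_l)-\big(Y(\theta_l^*)-Y(\theta_l)\big).$$
Then $\|\xi_l'\|\le\gamma$. Thus $\xi\mapsto\xi'$ is a continuous self-map of the compact convex set $\Xi$. By the Schauder–Tychonoff theorem it has a fixed point.

At this point $Y(\theta_l^*)=y_l$, and therefore $\|Y\|\le1$ on the marked cells. On the other cells, (6) and Lemma 4 with $g=0$ give $\|H\|\le1-\gamma/2$. By (7), $\|Y\|<1$ at their points in $\Omega$. $\square$

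**Cut-off polynomials.** For an interval $J\subset[0,\pi]$ and $r\in\mathbb N$, let $\chi[J,r]$ be the periodic convolution of the indicator function of $J\cup(-J)$ with the de la Vallée Poussin kernel $c_r\cos^{2r}(\theta/2)$ of integral $1$. It is a cosine polynomial of degree at most $r$ with values in $[0,1]$.

We have $c_r\le r/2$, and $\cos(\theta/2)\le e^{-\theta^2/8}$ for $|\theta|\le\pi$. The first two derivatives of $\cos^{2r}(\theta/2)$ are bounded by $r^2\cos^{2r-2}(\theta/2)$. Hence, at the points of $[0,\pi]$ at distance at least $\delta$ from $J$, the function $\chi[J,r]$ and its first two derivatives are bounded by
$$\tau(r,\delta)=\pi r^3e^{-(r-1)\delta^2/4}. \tag{8}$$
The same holds for $1-\chi[J,r]$ at distance at least $\delta$ from $[0,\pi]\setminus J$.

**Proof of Theorem 2 a):** Let $N_1$ be a large integer, and put
$$N_{i+1}=N_i^2,\qquad\delta_i=N_i^{-1/4},\qquad r_i=\lceil\delta_iN_i\rceil,\qquad\varepsilon_i=\exp(-N_i^2).$$
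For $\nu=1,\dots,d$ let $\Omega_\nu=[(\nu-1)\pi/d,\nu\pi/d]$, and let $\Omega_\nu(x)$ be this interval shortened by $x$ at both ends. Let $H_{i\nu}$ be the block of type I with $q=N_i$, $v=e_\nu$ and $\gamma=N_i^{-5}$. We mark all cells contained in $\Omega_\nu(2\delta_i)$ and take $y_l=(-1)^le_\nu$. With $\chi_{i\nu}=\chi[\Omega_\nu(\delta_i),r_i]$ define
$$G_i=\sum_{\nu=1}^d\chi_{i\nu}H_{i\nu},\qquad W_i=\sum_{j\ge i}\varepsilon_jG_j,\qquad f=W_1 .$$
The polynomial $G_i$ is bounded by $2d$ and has degree at most $N_i+r_i\le2N_i$. So it is bounded by $2dR^{2N_i}$ on $\mathcal E_R$, and $f$ is entire. The series also converges in $C^2$, uniformly in $\xi$.

To $H_{i\nu}$ we attach $\Omega=\Omega_\nu$, $\chi=\chi_{i\nu}$ and $Y=W_i/\varepsilon_i$. By (8), both norms in (7) are at most
$$8dN_i^2\,\tau(r_i,\delta_i)+\varepsilon_i^{-1}\sum_{j>i}8dN_j^2\varepsilon_j .$$
Since $r_i\delta_i^2\ge N_i^{1/4}$, this is at most $N_i^{-5}/4$ for all $i$ if $N_1$ is large.

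Choose $\xi$ by Lemma 5. Then $|||W_i|||=\varepsilon_i$. For each $\nu$, the function $W_i$ takes the values $\pm\varepsilon_ie_\nu$ alternately at no fewer than $M_i+1$ points, where $M_i=(1/d-2\delta_i)N_i$.

Let $i\geq 2$ and $N_{i-1}+r_{i-1}<m\le M_i$. Then $f-W_i\in V_m$. If $u\in V_m$ and $W_i^Tu\le0$ at all extremal points of $W_i$, then every component of $u$ vanishes by (A). By Lemma 1, $m\in S(f)$ and $\rho_m=\varepsilon_i>0$. In particular, $f$ is not a polynomial.

For $M_i\le M<M_{i+1}$ it follows that
$$\#(S(f)\cap[1,M])\ge M_i-o(N_i)+\max\{0,M-N_i-r_i\}\ge(1/d-o(1))M .$$
Together with Theorem 1 b), this shows that the lower density is $1/d$. Taking $M=M_i$ shows that the upper density is $1$. $\square$

To exceed $1/d$ we need a different error curve. At stage $i$ its first component oscillates on nearly all of $I$ and is almost constant near one endpoint. On this flat piece, an exponentially small term of higher degree creates the missing extremal points. That term is still part of the error at stage $i+1$. Stage $i+1$ therefore has no extremal points near this endpoint, and places its own flat piece at the other one.

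**Proof of Theorem 2 b), c):**

*Step 1: Parameters.* Let $L_i$ be integers with $L_1\ge\max\{100,9d\}$ and $L_{i+1}\in\{L_i,L_i+1\}$. With an integer $N_1\ge L_1^{20}$ put
$$N_{i+1}=L_i^2N_i,\quad\delta_i=1/L_i,\quad r_i=\lceil\delta_iN_i\rceil,\quad q_i=4dL_iN_i,\quad\varepsilon_i=\exp(-N_i/L_i^{10}).$$
Then $2q_i+r_i\le N_{i+1}$, and $N_i\ge L_i^{20}$ by induction. If $N_1$ is large, then for all $i$
$$\varepsilon_i\le N_{i+1}^{-20},\qquad\varepsilon_{i+1}\le\varepsilon_i^{10},\qquad\tau(r_i,\delta_i)\le\varepsilon_{i+3}. \tag{9}$$
The first inequality follows from $\varepsilon_i\le e^{-\sqrt{N_i}}$ and $N_{i+1}\le N_i^2$. The second follows from $L_i^2(L_i/L_{i+1})^{10}\ge10$. For the third, note that
$$\log\frac1{\varepsilon_{i+3}}\le\frac{N_i}{L_i^4},\qquad\log\frac1{\tau(r_i,\delta_i)}\ge\frac{N_i}{4L_i^3}-1-\log(\pi N_i^3).$$

*Step 2: The function.* Put $x_i=\theta$ for even $i$ and $x_i=\pi-\theta$ for odd $i$. Stage $i$ has two blocks.

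- $H_i$ is of type I with $q=N_i$, $v=e_1$ and $\gamma=\varepsilon_i$. We mark all cells contained in $[9\delta_i,\pi-9\delta_i]$ and take $y_l=(-1)^le_1$. There are at least $(1-6\delta_i)N_i+1$ such cells.

- $\widetilde H_i$ is of type II with $q=q_i$, $v=e_1$, $\beta=\varepsilon_{i+1}$ and $\gamma=\varepsilon_{i+1}^2$. The interval $\{0\le x_i\le\delta_i\}$ contains at least $4dN_i/\pi-2$ cells. Among these we mark $d-1$ disjoint groups of $N_i$ consecutive cells, numbered $\nu=2,\dots,d$. In group $\nu$ we take
$$y_l=\sqrt{1-\gamma^2/4}\;e_1+(-1)^l\frac\gamma2\,e_\nu .$$

By (9), both values of $\gamma$ are admissible. Let
$$\chi_i=\chi\big[[8\delta_i,\pi-8\delta_i],r_i\big],\qquad\widetilde\chi_i=\chi\big[\{0\le x_i\le2\delta_i\},r_i\big].$$
With $Q_0=0$ define
$$G_i=\chi_iH_i+\widetilde\chi_i\widetilde H_i,\qquad Q_i=\varepsilon_i\widetilde\chi_i(\widetilde H_i-e_1),\qquad W_i=Q_{i-1}+\sum_{j\ge i}\varepsilon_jG_j,\qquad f=W_1 .$$
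The degree of $G_j$ is at most $N_{j+1}$. The degree of $\varepsilon_jG_j-Q_j=\varepsilon_j(\chi_jH_j+\widetilde\chi_je_1)$ is at most $N_j+r_j$. With the convention $N_0=r_0=0$, we therefore have
$$f-W_i\in V_m\qquad\text{for }m>N_{i-1}+r_{i-1}. \tag{10}$$

*Step 3: Estimates.* The cosine polynomials $H_j$, $\widetilde H_j$, $\widetilde H_j-e_1$, $\chi_jH_j$ and $\widetilde\chi_j\widetilde H_j$ are bounded by $2$ and have degree at most $N_{j+1}$. By Bernstein's inequality their $C^2$-norms are at most $2N_{j+1}^2$. By (9), the series converges in $C^2$ uniformly in $\xi$, and
$$\Big\|\sum_{j\ge p}\varepsilon_jG_j\Big\|_{C^2}\le\varepsilon_p^{1/2}\qquad(p\ge1). \tag{11}$$

Fix $i$. We call a cut-off polynomial of index $j\in\{i-1,i,i+1\}$ *negligible* on a set if that set has distance at least $\delta_j$ from its defining interval. By (8) and (9), a term of $W_i$ with a negligible cut-off factor has $C^2$-norm at most
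$$8N_{i+2}^2\,\varepsilon_{i+2}\le\varepsilon_{i+2}^{1/2} \tag{12}$$
on that set. The same bound holds for $(1-\chi_i)H_i$ and $(1-\widetilde\chi_i)\widetilde H_i$ on the respective marked cells. This gives the second condition in (7) for both blocks.

We now divide $[0,\pi]$ into three parts and use $\delta_j/2\le\delta_{j+1}\le\delta_j$.

On $\widetilde\Omega_i=\{x_i\le3\delta_i\}$ the functions $\widetilde\chi_{i-1},\chi_i,\chi_{i+1},\widetilde\chi_{i+1}$ are negligible. By (12), and by (11) with $p=i+2$,
$$\|W_i/\varepsilon_i-\widetilde\chi_i\widetilde H_i\|_{C^2(\widetilde\Omega_i)}\le5\varepsilon_{i+2}^{1/2}/\varepsilon_i\le\varepsilon_{i+1}^2/4 .$$

On $\Omega_i=\{3\delta_i\le x_i\le\pi-6\delta_i\}$ the functions $\widetilde\chi_{i-1},\widetilde\chi_i$ are negligible. By (12), and by (11) with $p=i+1$,
$$\|W_i/\varepsilon_i-\chi_iH_i\|_{C^2(\Omega_i)}\le3\varepsilon_{i+1}^{1/2}/\varepsilon_i\le\varepsilon_i/4 .$$

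On $\{x_i\ge\pi-6\delta_i\}$ the functions $\chi_i,\widetilde\chi_i$ are negligible. For $i\geq2$, (6) gives $\|Q_{i-1}\|\le2\varepsilon_{i-1}\varepsilon_i$. So on this part
$$\|W_i\|\le\|Q_{i-1}\|+3\varepsilon_{i+1}^{1/2}<\varepsilon_i .$$

Thus Lemma 5 applies, with $Y=W_i/\varepsilon_i$ for both blocks of stage $i$. For the resulting $\xi$ we have $|||W_i|||=\varepsilon_i$ for all $i$. Moreover, each marked cell of stage $i$ contains in its interior a point at which $W_i=\varepsilon_iy_l$.

*Step 4: Strong uniqueness.* Let
$$N_{i-1}+r_{i-1}<m\le(1-6\delta_i)N_i. \tag{13}$$
Suppose $u\in V_m$ satisfies $W_i^Tu\le0$ at all extremal points of $W_i$. The marked cells of $H_i$ and (A) show that the first component of $u$ is zero. Group $\nu$ of $\widetilde H_i$ then shows that the $\nu$-th component has weakly alternating signs at $N_i\ge m+1$ points, so it is zero too.

By (10) and Lemma 1, $m\in S(f)$ and $\rho_m=\varepsilon_i>0$. In particular, $f$ is not a polynomial.

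*Step 5: Density and rate.* The integers not covered by (13) lie in the intervals $((1-6\delta_j)N_j,N_j+r_j]$. The $j$-th interval contains at most $8\delta_jN_j$ integers, and $\delta_{j+1}N_{j+1}\ge100\,\delta_jN_j$. Hence
$$\#\{m\le M\mid m\notin S(f)\}\le9\delta_iN_i\le10\,\delta_iM\qquad\text{if }(1-6\delta_i)N_i<M\le(1-6\delta_{i+1})N_{i+1}. \tag{14}$$
By (10) we also have
$$\rho_m\le\varepsilon_i\le\exp\big(-m/(2L_i^{10})\big)\qquad\text{if }N_{i-1}+r_{i-1}<m\le N_i+r_i. \tag{15}$$

For b) take $L_i=L$ constant, with $L\geq 10/\epsilon$. By (15) and Bernstein's theorem, $f\in\mathcal H_R$ with $\log R=1/(2L^{10})$. By (14), $\underline{\rm dens}\,S(f)\ge1-\epsilon$.

For c) we may assume $\omega_m\ge m^{-1/2}$. Let $L_i\to\infty$ so slowly that $2L_i^{10}\sup_{m\ge i}\omega_m\le1$ for all large $i$. In (15) we have $m\ge i$. So $\rho_m\le e^{-m\omega_m}\le e^{-\sqrt m}$ for large $m$, which also implies $f\in C^\infty(I,\mathbb R^d)$. By (14), $S(f)$ has density $1$. $\square$

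## 4 Typical analytic functions

In the examples of Section 3 the error $\rho_m$ is constant over long ranges of $m$. Regular geometric decay has the opposite effect.

**Theorem 3** *Let $1<R<\infty$.*

a) *If $\rho_m^{1/m}\to1/R$, then $k_m/m\to1$ and $S(f)$ is finite. The hypothesis holds in particular if the Chebyshev coefficients of $f$ satisfy $\|a_j\|^{1/j}\to1/R$.*

b) *Let $f_0\in C(I,\mathbb R^d)$ be analytic in $\mathcal E_R$, let $\epsilon>0$, and let $z_0,z_1,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^d$. With the Chebyshev polynomials $T_j$ put $f=f_0+\epsilon\sum_jR^{-j}z_jT_j$. Then $S(f)$ is finite with probability one.*

**Proof:** a) By Bernstein's theorem $f\in\mathcal H_R$. Let $a=h=\frac14\log R$. By (3),
$$\varphi_m(s)=\log\rho_m+ms+o(m)$$
uniformly on $[h,2h]$. So for large $m$, Lemma 2 applies with $\alpha=m$ and $D=o(m)$. It gives $k_m\le m+o(m)$, and both assertions follow from Lemma 1. The last statement follows from $\frac12\|a_m\|\le\rho_m\le\sum_{j\ge m}\|a_j\|$.

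b) Clearly $\limsup\|a_j\|^{1/j}\le1/R$. The event $\|a_j\|\le\epsilon R^{-j}/j$ has probability at most $j^{-d}$. By the Borel–Cantelli lemma, $\|a_j\|^{1/j}\to1/R$ almost surely. $\square$

The proof of a) also covers any sequence of spaces $U$ with $V_m\subset U\subset V_{m+1}$. Indeed, let $g$ be the error of a best approximation to $f$ from $U$. Then $0$ is the best approximation to $g$ from $V_m$, and
$$\rho_{m+1}(f)\le\rho_m(g)\le\rho_m(f),\qquad\rho_j(g)=\rho_j(f)\quad(j>m).$$
So (3) and Lemma 2, applied to $g$, again give at most $m+o(m)$ extremal points, while $\dim U\ge dm$.

This includes the Haar spaces of coordinate type $\Pi_{n_1-1}\times\Pi_{n_2-1}$, $|n_1-n_2|\le1$, of [15, (28)]. The function $(e^t,1/(t-1.1))$ on $[0,1]$ which is approximated there satisfies the hypothesis of a) with $R=1.2+\sqrt{0.44}$, after an affine change of variable. Hence its best approximation is strongly unique in at most finitely many of these spaces. Asymptotically it has only half of the required extremal points, in contrast to the example $1/(z-\alpha)$ on the circle.

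Two questions remain open. Theorem 2 c) gives density $1$, but we do not know whether a $C^\infty$-function can have $S(f)=\mathbb N$. Also, our upper bounds use that the square of the Euclidean norm is a quadratic form, and we do not know the analogue of (1) for the norms $\|\cdot\|_p$ with $1<p<\infty$, $p\ne2$.
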